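\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Extractive Contest Design without Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{Kawamori2020} determined when a contest success function can make
aggregate effort equal to the highest prize value, in some or in every
pure-strategy equilibrium. In his model, costs are linear, the contestants
know all values, and the prize is always awarded. We give a short,
self-contained proof of his entire classification. The common-value case,
which is the laborious part of the original proof, follows from the
inequality of arithmetic and geometric means, with no derivatives and no
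computation of best responses. The private-value cases follow from one
accounting identity and one threshold rule. As a supplement, we show that,
for Borel contest success functions and expected aggregate effort, the
classification also holds in mixed strategies.
\end{abstract}

\noindent\textbf{Keywords:} contest success function; full extraction;
Tullock contest; AM--GM inequality

\noindent\textbf{JEL classification codes:} C72; D72

\section{Introduction}\label{sec:introduction}

In a contest in the sense of \citet{Tullock1980}, a contest success function
(CSF) turns the contestants' efforts into winning probabilities. Whatever CSF
the designer picks, equilibrium aggregate effort cannot exceed the highest
value that a contestant attaches to the prize. \citet{Kawamori2020} calls a
CSF \emph{extractive} when some pure-strategy equilibrium attains this bound,
and \emph{strictly extractive} when, in addition, all of them do.

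His main result is a classification in three parts. First, a single CSF, with
winning probabilities proportional to squared efforts, is strictly extractive
for every common value. Second, a designer who observes the values can always
find an extractive CSF, and can find a strictly extractive one unless there
are exactly two contestants and their values differ. Third, no single CSF is
extractive for all value tuples. He also shows that, under a common value,
the exponent $a/(a-1)$ gives an extractive but not strictly extractive CSF
when $a$ is an integer between $3$ and the number of contestants. This paper
proves all of these statements by a simpler method.

The method is to bound the winning probability by a linear function of
effort, using the inequality of arithmetic and geometric means (AM--GM). This
bound rules out all deviations from the proposed equilibria at once. For
squared efforts, it also rules out all other equilibria. It is enough to look
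at one contestant, the one whose positive effort is smallest, and at two
deviations, to zero and to half the value.

Earlier work treats these CSFs by calculus. \citet{Michaels1988} and
\citet{Perez1992} obtained the fully dissipating equilibria under a common
value. To verify them, \citet[Lemma 2]{Kawamori2020} factors the derivative
of the nonconcave payoff and determines its sign pattern with an auxiliary
function. To prove strict extractiveness, he compares first-order conditions
across contestants, solves for an asymmetric candidate, and rejects it. For
$a\geq3$, he solves a further maximization problem for the inactive
contestants. The most economical alternative that we know is the
share-function method of \citet{Cornes2005}, restated by
\citet[Section 3]{He2024}. For an exponent $r>1$, the first-order and
participation conditions give each active contestant a winning probability of
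at least $(r-1)/r$. This quickly identifies the candidates when $r=2$.
Showing that candidates are equilibria, however, rests on a separate
description of global best responses, with thresholds for entry and exit.
Our proof needs neither step, because one inequality both identifies and
verifies the equilibria.

For private values, the ideas are not ours. Rules that award the prize to a
favorite who pays his/her full value go back to \citet{Glazer1993},
\citet{Nti2004} and \citet{Franke2018}. The use of a third contestant to
destroy unwanted equilibria and the two impossibility arguments are due to
\citet{Kawamori2020}. We only shorten this part: one rule gives
extractiveness in place of his three cases, and one lemma gives both
impossibility results.

The contribution is therefore chiefly the common-value argument. We also take
up the question, raised in the conclusion of \citet{Kawamori2020}, of whether
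the classification survives mixed strategies, and we show that it does for
Borel CSFs. The two-contestant uniqueness statement needed there is known
\citep{Ewerhart2017}. We reprove it by the device of adding two deviation
inequalities, which is familiar from strategically zero-sum games
\citep{Moulin1978}; see \citet{Sandomirskiy2026} for closely related results
on two-player contests. No proof below relies on a cited result.

Section \ref{sec:model} fixes the notation, Section \ref{sec:results} states
the results, and Section \ref{sec:conclusion} summarizes them. The appendix
contains the proofs.

\section{Model}\label{sec:model}

The model is that of \citet{Kawamori2020}. The set of contestants is
$N:=\{1,\dots,n\}$, where $n\geq2$, and the set of effort tuples is
$X:=\mathbb R_{\geq0}^N$. A contestant is \emph{active} if his/her effort is
positive. A CSF is any function $f:X\to\mathbb R_{\geq0}^N$ with
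$\sum_{i}f_i(x)=1$ for all $x\in X$. The set of value tuples is
$V:=\mathbb R_{>0}^N$, and $\hat V$ consists of those with
$v_1=\dots=v_n$. Write $m^v:=\max_i v_i$.

Given a CSF $f$ and $v\in V$, contestant $i$'s payoff is
\[
 u_i(x):=f_i(x)v_i-x_i .
\]
The contestants know $v$ and move simultaneously. We write $E^{fv}$ for the
set of pure-strategy Nash equilibria. Except in connection with Proposition
\ref{prop:mixed}, ``equilibrium'' means an element of this set.

\section{Results}\label{sec:results}

The designer may let the CSF depend on $v$ when values are observable, and
may not otherwise. Propositions \ref{prop:bound}--\ref{prop:unobservable}
contain the six propositions of the revised version of \citet{Kawamori2020},
in the same order.

\subsection{Bound of aggregate effort}

The highest value limits what the designer can collect.

\begin{proposition}\label{prop:bound}
For every CSF $f$ and every $v\in V$, each $x\in E^{fv}$ satisfies
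$\sum_i x_i\leq m^v$.
\end{proposition}

\begin{definition}
A CSF $f$ is \emph{extractive} for $v$ if $\sum_i x_i=m^v$ for some
$x\in E^{fv}$. It is \emph{strictly extractive} for $v$ if, in addition, this
equality holds throughout $E^{fv}$.
\end{definition}

\subsection{Common-value case}

For an integer $a$ with $2\leq a\leq n$, put $r:=a/(a-1)$ and define
\[
 f^a_i(x):=\frac{x_i^r}{\sum_j x_j^r}\quad(x\neq0),
 \qquad f^a_i(0):=\frac1n .
\]
This CSF does not involve $v$, so it is available whether or not the common
value is observable. With $a=2$, every equilibrium extracts the value.

\begin{proposition}\label{prop:square}
Let $v\in\hat V$. The equilibria under $f^2$ are exactly the tuples in which
two contestants exert $m^v/2$ and all others exert $0$. Hence $f^2$ is
strictly extractive for every $v\in\hat V$.
\end{proposition}

With $a\geq3$, some equilibria extract the value and some do not.

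\begin{proposition}\label{prop:power}
Let $v\in\hat V$, let $a$ be an integer with $3\leq a\leq n$, and let
$b\in\{a-1,a\}$. Every tuple in which $b$ contestants exert
$\frac{a(b-1)}{(a-1)b^2}m^v$ and all others exert $0$ is an equilibrium under
$f^a$. Its aggregate effort is $m^v$ if $b=a$, and
$\bigl(1-(a-1)^{-2}\bigr)m^v$ if $b=a-1$. Hence $f^a$ is extractive, but not
strictly extractive, for $v$.
\end{proposition}

\subsection{Observable-private-value case}

A designer who knows the values can always reach the bound in some
equilibrium.

\begin{proposition}\label{prop:observable}
Every $v\in V$ admits an extractive CSF.
\end{proposition}

Reaching it in every equilibrium is impossible only with two unequal
contestants.

\begin{proposition}\label{prop:strict}
A tuple $v\in V$ admits a strictly extractive CSF if and only if $n\geq3$ or
$v\in\hat V$.
\end{proposition}

\begin{remark}\label{rem:threshold}
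Both proofs use the following \emph{threshold rule}. Label the contestants so
that $v_1=m^v$. If $x_1\geq v_1$, contestant $1$ wins. If $x_1<v_1$,
contestant $2$ wins when $x_2>0$, and contestant $n$ wins when $x_2=0$. The
rule is defined for $n=2$ as well.
\end{remark}

\subsection{Unobservable-private-value case}

Two possible value tuples already defeat a designer who cannot tell them
apart.

\begin{proposition}\label{prop:unobservable}
No CSF is extractive for both $(2,1,\dots,1)$ and $(3,1,\dots,1)$. In
particular, no CSF is extractive for every $v\in V$.
\end{proposition}

\subsection{Mixed strategies}

This subsection is a supplement, and nothing above depends on it. Restrict
attention to Borel CSFs, let the contestants randomize independently, and
define (strict) extractiveness by the expected aggregate effort in
mixed-strategy Nash equilibria.

\begin{proposition}\label{prop:mixed}
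Under these conventions, Propositions \ref{prop:bound},
\ref{prop:observable}, \ref{prop:strict} and \ref{prop:unobservable} remain
true, and some CSF is strictly extractive for every $v\in\hat V$.
\end{proposition}

\begin{remark}
The last CSF is the two-contestant $f^2$ applied to contestants $1$ and $2$,
with all others excluded from winning. We do not claim that $f^2$ itself is
strictly extractive in mixed strategies when $n\geq3$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Table \ref{tab:summary} displays the classification of \citet{Kawamori2020}.
Its first row comes from AM--GM. The rest needs, in addition, only the
threshold rule and the fact that full extraction leaves no rent to anyone.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|}\hline
 Values & Extractive CSF & Strictly extractive CSF\\ \hline
 Common, observable or not & exists & exists\\
 Private and observable & exists & exists iff $n\geq3$ or $v\in\hat V$\\
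 Private and unobservable & does not exist & does not exist\\ \hline
\end{tabular}
\caption{The classification}\label{tab:summary}
\end{table}

By Proposition \ref{prop:mixed}, the table is the same for Borel CSFs and
mixed strategies. We leave open whether the exclusion of contestants in that
proposition can be dispensed with by using $f^2$ itself.

\appendix
\section*{Appendix}

Let $e:=(1,0,\dots,0)\in X$.

\begin{proof}[Proof of Proposition \ref{prop:bound}]
Since the winning probabilities sum to one,
\begin{equation}\label{eq:account}
 m^v-\sum_i x_i=\sum_i u_i(x)+\sum_i(m^v-v_i)f_i(x).
\end{equation}
Zero effort guarantees a nonnegative payoff, so in equilibrium every term on
the right is nonnegative.
\end{proof}

The CSF $f^a$ is unchanged when all efforts are multiplied by the same
positive number. In the next two proofs, we may therefore choose units so
that the common value is $a$.

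\begin{proof}[Proof of Proposition \ref{prop:square}]
Consider a contestant whose rivals' squared efforts sum to $s^2$, where
$s>0$. Since $2ts\leq t^2+s^2$, his/her payoff from effort $t$ is
\begin{equation}\label{eq:square}
 g(t):=\frac{2t^2}{t^2+s^2}-t\leq\frac ts\,(1-s),
\end{equation}
with equality only if $t\in\{0,s\}$.

If two contestants exert $1$ and the others exert $0$, then everyone earns
$0$ and faces $s\geq1$. By \eqref{eq:square}, this is an equilibrium.

Conversely, take any equilibrium. A contestant with no active rival has no
best response, because effort $t>0$ yields $2-t$ and effort $0$ yields
$2/n<2$. So at least two contestants are active. Consider an active
contestant with the smallest effort $t$, so that $0<t\leq s$. Since
$g(t)\geq g(0)=0$, \eqref{eq:square} gives $s\leq1$. Therefore
\[
 g(t)\leq\frac ts\,(1-s)\leq1-s\leq1-\frac{2s^2}{1+s^2}=g(1),
\]
where the third inequality is $2s\leq1+s^2$. As $t$ is optimal, equality
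holds throughout. The first equality gives $t=s$, and the third gives $s=1$.
Thus every active rival exerts at least $1$, and their squared efforts sum to
$1$. So there is exactly one active rival, who also exerts $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
Let $z\geq0$. AM--GM for $z^r$ and $a-1$ ones gives
$z^r+a-1\geq az^{r/a}=az^{r-1}$, and hence
\begin{equation}\label{eq:power}
 \frac{z^r}{z^r+a-1}\leq\frac za .
\end{equation}
In our units, each of the $b$ active contestants exerts $y:=ar(b-1)/b^2$. If
$b=a$, then $y=1$. If $b=a-1$, then
\[
 y=\frac{a^2(a-2)}{(a-1)^3}=1+\frac{a(a-3)+1}{(a-1)^3}>1 .
\]
In both cases the aggregate effort $by$ is as stated. It remains to consider
a deviation to effort $zy$.

An inactive contestant who deviates earns
$az^r/(z^r+b)-zy\leq z-zy\leq0$, by \eqref{eq:power} and $b\geq a-1$.

For an active contestant, put $w:=z^r-1\geq-1$. The deviation changes his/her
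winning probability by
\begin{equation}\label{eq:change}
 \frac{z^r}{z^r+b-1}-\frac1b
 =\frac{b-1}{b^2}\left[w-\frac{w^2}{b+w}\right].
\end{equation}
For $b=a$, \eqref{eq:power} bounds the left side by $(z-1)/a$, so the bracket
is at most $r(z-1)$. Lowering $b$ to $a-1$ cannot raise the bracket, since
$b+w$ stays positive. So for either $b$, \eqref{eq:change} shows that the
expected prize changes by at most $a\frac{b-1}{b^2}r(z-1)=zy-y$, which is the
change in cost.
\end{proof}

\begin{lemma}\label{lem:top}
Suppose that $v_1>v_j$ for all $j\neq1$ and that $f$ is extractive for $v$.
Then $f_1(v_1e)=1$, and $f_1(te)\leq t/v_1$ for all $t\geq0$.
\end{lemma}

\begin{proof}
At an equilibrium $x$ with $\sum_i x_i=v_1$, every term on the right of
\eqref{eq:account} vanishes. For $j\neq1$, this gives $f_j(x)=u_j(x)=0$, so
$x_j=0$. Hence $x=v_1e$ and $f_1(x)=1$. The inequality is the equilibrium
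condition $u_1(te)\leq u_1(x)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:observable}]
Use the threshold rule of Remark \ref{rem:threshold}. At $v_1e$, everyone
earns $0$. Contestant $1$ cannot win for less than $v_1$, and no other
contestant can win by deviating. So $v_1e$ is an equilibrium.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:strict}]
If $v\in\hat V$, apply Proposition \ref{prop:square}.

If $n\geq3$, use the threshold rule, which we have just seen is extractive.
When $x_1<v_1$, contestant $2$ earns $v_2-t$ from effort $t>0$ and $0$ from
effort $0$, and so has no best response. Hence every equilibrium has
$x_1\geq v_1=m^v$, and Proposition \ref{prop:bound} gives $\sum_i x_i=m^v$.

In the remaining case, $n=2$ and, after relabeling, $v_1>v_2$. Let $f$ be
extractive. By Lemma \ref{lem:top}, contestant $1$ can earn at most $0$
against $x_2=0$, and $f_1(0,0)=0$. At $(0,0)$, therefore, contestant $1$ is
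best responding, and so is contestant $2$, who receives the prize for free.
This equilibrium shows that $f$ is not strictly extractive.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unobservable}]
By Lemma \ref{lem:top}, extractiveness for the first tuple requires
$f_1(2e)=1$, and extractiveness for the second requires $f_1(2e)\leq2/3$.
\end{proof}

This completes the proof of the results of \citet{Kawamori2020}. Only the
supplement remains.

\begin{proof}[Proof of Proposition \ref{prop:mixed}]
Let $x$ now be the random effort tuple of a mixed equilibrium. Payoffs are
bounded above and equilibrium payoffs are nonnegative, so expected efforts
are finite. Taking expectations in \eqref{eq:account} gives the bound.

The proof of Lemma \ref{lem:top} now gives $x=x_1e$ and $f_1(x)=1$ almost
surely, together with $f_1(te)\leq t/v_1$ for all $t$. So $x_1\geq v_1$
almost surely. Since $\mathbb E x_1=v_1$, we get $x=v_1e$ almost surely, and
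the lemma still holds. Pure equilibria remain equilibria, so Proposition
\ref{prop:observable} and both impossibility proofs carry over.

Consider the threshold rule with $n\geq3$. If $q:=\Pr(x_1<v_1)>0$, then
contestant $2$ earns $qv_2-t$ from $t>0$ and $0$ from $t=0$, and has no best
response. So $q=0$, and the rule is strictly extractive.

Finally, normalize the common value to $2$, and let only contestants $1$ and
$2$ compete, under the two-contestant $f^2$. The others never win and exert
$0$. Let $h(t,s)$ be the payoff from effort $t$ against effort $s$, so that
$h(t,s)+h(s,t)=2-t-s$. By \eqref{eq:square}, $h(t,1)\leq0$, with equality
exactly when $t\in\{0,1\}$. Thus $x_1=x_2=1$ is an equilibrium. In any
equilibrium, neither contestant gains by deviating to $1$, so
\[
 0\leq\mathbb E\bigl[h(x_1,x_2)-h(1,x_2)+h(x_2,x_1)-h(1,x_1)\bigr]
 =\mathbb E\bigl[h(x_1,1)+h(x_2,1)\bigr].
\]
Hence $x_1,x_2\in\{0,1\}$ almost surely. If one of the two chooses $0$ with
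probability $p>0$, then the other earns $p$ from either $0$ or $1$, but at
least $3p/2$ from effort $p/2$. This is impossible, so $x_1=x_2=1$ almost
surely. This proves the last assertion, and with it the case $v\in\hat V$ of
Proposition \ref{prop:strict}.
\end{proof}

\end{document}
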